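# Three Batteries Suffice for Chaos: Sensitivity and Tuning of Parametric Cost Function Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract:** A parametric cost function approximation operates a storage system by repeatedly solving a deterministic linear program in which the wind forecast is multiplied by a tunable parameter. Convergence rates for tuning this parameter assume that the simulated cost is Lipschitz continuous in it. We ask how large the Lipschitz constant is, and find a sharp threshold in the number of storage devices. With one or two devices, the closed loop is nonexpansive and the constant is $O(T^2)$ over $T$ periods. With three or more, its worst-case value is $2^{\Theta(T)}$. Three batteries with periodic prices, wind, demand and power limits can execute the tent map, even with exact forecasts and a multiplier arbitrarily close to one. The same threshold governs tuning. With two devices, a scalar multiplier can be tuned to any fixed accuracy per period in polynomial time from $O(\log T)$ sample paths. With three, the task is NP-hard on a single known path, and $\Theta(T)$ paths are needed in the worst case.

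## 1. Introduction

Storage systems are commonly operated on a rolling horizon. In each period the operator solves a linear program built from point forecasts, implements the first decision, and discards the rest of the plan. Ghadimi, Perkins and Powell (2020) propose to improve this practice by multiplying the forecasts by a parameter $\theta$ that is tuned in a simulator. They call the resulting policy a *parametric cost function approximation* (CFA). They test it on one battery supplied by wind, report fairly regular response surfaces, and argue that the approach extends to high-dimensional states.

Their convergence rate, like that of Ghadimi and Powell (2022), assumes that the cost of each simulated path is Lipschitz in $\theta$ with some constant $L_0$. The bounds grow with $L_0$, which is left unspecified. There is good reason to expect it to be small. The storage lookahead is a minimum cost flow problem, and a unit change in one supply moves no arc flow by more than one unit (see Granot and Veinott (1985) for the general theory). However, a simulation composes many such problems. We therefore ask whether the closed loop inherits the stability of a single solve. It always does for two devices, and it need not for three.

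Chaos in optimization models is not new. Boldrin and Montrucchio (1986) obtain it for optimal growth, and Nishimura and Yano (1996) for dynamic linear programs. Hempel et al. (2015) show that every continuous piecewise affine map can be obtained from a parametric linear program. These constructions are free to choose the objective or the constraint matrix, whereas ours must use the network matrix of the storage model. Chase et al. (1993) find chaos in a flow system with three buffers, driven by a discontinuous switching rule rather than by optimization. Parmas et al. (2018) and Metz et al. (2021) document the harm that chaos does to simulation gradients. On the positive side, Xie et al. (2024) show that classical single-item inventory policies can be learned from $O(1)$ or $O(\log T)$ trajectories at a fixed accuracy per period. To our knowledge, no threshold in the number of devices was known, nor any lower bound for tuning a storage CFA.

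We make three contributions. First, we bound the Lipschitz constant for arbitrary data and forecasts. The key fact is that, with at most two devices, each period's transition is nonexpansive in a fixed norm.

Second, we construct a periodic instance with three batteries whose closed loop is exactly the tent map, however ties in the linear programs are broken. The multiplier is responsible for this behavior: with $\theta=1$, the same instance forgets its initial condition in one period.

Third, we show that the difficulty is not confined to gradient methods. The results for $n$ devices and a scalar multiplier are summarized below, where $\varepsilon$ is the permitted excess cost per period.

| | $n\le 2$ | $n\ge 3$ |
|---|---|---|
| Closed loop | nonexpansive | can be chaotic |
| Worst-case Lipschitz constant | $O(T^2)$ | $2^{\Theta(T)}$ |
| Tuning on one known path | polynomial in $T$ and $1/\varepsilon$ | NP-hard for a fixed $\varepsilon>0$ |
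| Paths needed for small fixed $\varepsilon$ | $O(\log T)$ | $\Theta(T)$ |

Throughout, the charging and discharging limits may vary over time, as they do for devices that are not always available. The upper bounds permit this, and the lower bounds use it.

Section 2 gives the model. Section 3 proves the sensitivity bounds, and Section 4 constructs the chaotic system. Section 5 treats tuning, and Section 6 concludes.

## 2. Storage Model and Lookahead Policy

There are $n$ devices and periods $t=0,\dots,T$. Device $i$ has capacity $R_i^{\max}$ and round-trip efficiency $\beta_i\in(0,1]$. In period $t$ it holds $R_{t,i}$, discharges $v_{t,i}$, and then charges $u_{t,i}$, subject to

$$
0\le v_{t,i}\le \min\{R_{t,i},\gamma^d_{t,i}\},\qquad 0\le u_{t,i}\le\gamma^c_{t,i},\qquad R_{t+1,i}=R_{t,i}-v_{t,i}+u_{t,i}\le R_i^{\max}. \tag{1}
$$

Let $E_t$, $D_t$ and $P_t$ be the wind energy, demand and grid price, all nonnegative. We call $w_t=E_t-D_t$ the *surplus*. The cost in period $t$ is

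$$
C_t=P_t\Big[\Big(\sum_i u_{t,i}-w_t\Big)^+-\sum_i\beta_i v_{t,i}\Big]. \tag{2}
$$

For $n=1$ and constant limits, this is the model of Ghadimi, Perkins and Powell (2020), with the capacity constraint in the form used by Ghadimi and Powell (2022). To see this, suppose that the shortage penalty is high enough for all demand to be served. Divide stored and discharged energy by the charging efficiency, and optimize over the routing of energy within a period. What remains is (1)–(2), up to a cost that does not depend on the decisions.

Fix a horizon $H\ge1$. At time $t$, the CFA policy minimizes the sum of the costs (2) over periods $t,\dots,\bar T=\min\{t+H,T\}$, subject to (1), and implements the decisions for period $t$. We say that these periods are *in view*. The lookahead uses the actual data for period $t$ and nonnegative forecasts for later periods, with surplus

$$
\tilde w_{t'}=\theta_{t'-t}\,f^E_{t,t'}-f^D_{t,t'}\qquad (t'>t).
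$$

The *lookup table* parameterization has $d=H$ free multipliers. The *constant* parameterization uses one scalar $\theta$ for all lead times, so $d=1$. We take $\Theta=[0,\theta^{\max}]^d$ for a fixed $\theta^{\max}\ge1$.

A sample path $\omega$ lists all data and forecasts, and does not depend on the decisions. The tuning problem is

$$
\min_{\theta\in\Theta}\ F(\theta)=\mathbb E[\bar F(\theta,\omega)],\qquad \bar F(\theta,\omega)=\sum_{t=0}^T C_t .
$$

## 3. Sensitivity of the Parametric Cost Function Approximation

### 3.1 The lookahead as a network flow

Introduce a root $o$ and, for each period $t'$ in view, a bus node $b_{t'}$ and two nodes $r_{i,t'},r'_{i,t'}$ for each device. Put $r_{i,\bar T+1}=o$. The arcs are as follows.

| Arc | Flow | Capacity | Unit cost |
|---|---|---|---|
| $r_{i,t'}\to o$ | discharge | $\gamma^d_{t',i}$ | $-\beta_iP_{t'}$ |
| $r_{i,t'}\to r'_{i,t'}$ | retained energy | $\infty$ | $0$ |
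| $b_{t'}\to r'_{i,t'}$ | charge | $\gamma^c_{t',i}$ | $0$ |
| $r'_{i,t'}\to r_{i,t'+1}$ | carry-over | $R_i^{\max}$ | $0$ |
| $o\to b_{t'}$ | purchase | $\infty$ | $P_{t'}$ |
| $b_{t'}\to o$ | spill | $\infty$ | $0$ |

Node $r_{i,t}$ has supply $R_{t,i}$, and node $b_{t'}$ has supply $\tilde w_{t'}$, where $\tilde w_t=w_t$. The root balances the total. The lookahead is exactly this minimum cost flow problem. It is feasible because the devices may stay idle.

An arbitrary choice among optimal solutions need not be continuous. For all upper bounds, we therefore fix an order of the arcs and select the lexicographically smallest optimal flow.

We measure changes in storage with the norm

$$
\|z\|=\max\Big\{\sum_i z_i^+,\ \sum_i z_i^-\Big\}=\tfrac12\Big(\|z\|_1+\Big|\sum_i z_i\Big|\Big).
$$

Let $\kappa_n=1$ for $n\le2$ and $\kappa_n=3$ for $n\ge3$.

**Lemma 3.1.** *Fix $t$ and $\omega$. Consider two lookaheads whose initial levels differ by $\Delta R_t$ and whose surplus vectors differ by $\Delta\tilde w$. Then*

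$$
|\Delta C_t|\le P_t\big(\|\Delta R_t\|+\|\Delta\tilde w\|_1\big),
$$

*and, if $t<T$,*

$$
\|\Delta R_{t+1}\|\le\kappa_n\|\Delta R_t\|+\min\{n,3\}\,\|\Delta\tilde w\|_1 .
$$

*Proof.* We begin with the standard argument of network sensitivity analysis. Let $\phi$ and $\phi'$ be the selected flows. By flow decomposition (Ahuja et al. (1993), Theorem 3.5), $\phi'-\phi$ is a positive combination of simple paths and cycles. Each uses an arc forward only if its flow increases, and backward only if its flow decreases. Each path runs from a node whose supply increases to a node whose supply decreases.

No cycle occurs. If a cycle had signed incidence vector $\chi\ne0$, then $\phi+\eta\chi$ and $\phi'-\eta\chi$ would be feasible for their respective problems for small $\eta>0$. The vector $(\operatorname{cost}(\chi),\chi)$ would then be both lexicographically nonnegative and lexicographically nonpositive, which is impossible.

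By the triangle inequality, we may change $R_t$ and $\tilde w$ separately. When only $R_t$ changes, the total weight of the paths is $\|\Delta R_t\|$, counting the change of supply at the root. When only $\tilde w$ changes, it is at most $\|\Delta\tilde w\|_1$. It remains to bound the effect of one path of unit weight.

Only arcs incident to $o$ have costs. A step into $o$ changes the period-$t$ cost by an amount in $[-P_t,0]$, and a step out of $o$ changes it by an amount in $[0,P_t]$. A simple path takes at most one step of each kind. This proves the first inequality.

Let $z\in\{0,\pm1\}^n$ record how the path crosses the carry-over arcs of period $t$. Then $\|z\|$ is the larger of the numbers of forward and backward crossings. Before crossing arc $i$ forward, the path either starts in the pair $\{r_{i,t},r'_{i,t}\}$ or enters this pair from $o$ or $b_t$. It starts once and leaves each of $o$ and $b_t$ at most once, so there are at most three forward crossings. Reversing the path gives the same bound for backward crossings. Hence $\|z\|\le\min\{n,3\}$.

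Finally, suppose that $n=2$ and only $R_t$ changes. Let $V$ be the set of nodes other than $o$ that belong to periods after $t$. Both endpoints of the path lie outside $V$. If it crossed both carry-over arcs forward, it would enter $V$ twice and would have to leave $V$ twice. With both carry-over arcs used, it can leave only by stepping into $o$, which contradicts simplicity. Two backward crossings are excluded by reversal. Thus $\|z\|\le1$. ∎

### 3.2 The Lipschitz constant

**Theorem 3.1.** *Suppose that prices are at most $P^{\max}$ and wind forecasts are at most $f^{\max}$. For every sample path,*

$$
|\bar F(\theta,\omega)-\bar F(\theta',\omega)|\le L\|\theta-\theta'\|_\infty,\qquad
L=HP^{\max}f^{\max}\cdot\begin{cases}(T+1)^2,& n\le2,\\ 3^{T+1},& n\ge3.\end{cases}
$$

*Moreover, if $n\le2$, the distance $\|R_t-R'_t\|$, $0\le t\le T$, between two trajectories with the same $\theta$ and $\omega$ never increases.*

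*Proof.* The last statement is Lemma 3.1 with $\Delta\tilde w=0$. For the first, put $q=Hf^{\max}\|\theta-\theta'\|_\infty$, so that $\|\Delta\tilde w\|_1\le q$ in every period. Since $\Delta R_0=0$, induction gives

$$
\|\Delta R_t\|+q\le\begin{cases}(2t+1)\,q,&n\le2,\\ \tfrac12(3^{t+1}-1)\,q,&n\ge3.\end{cases}
$$

Multiply by $P^{\max}$ and sum over $t$. ∎

This verifies the Lipschitz assumption in the CFA literature for the storage model, with a polynomial constant when $n\le2$.

## 4. A Storage System with Three Devices

### 4.1 Basic idea

Suppose that device $X$ holds $x$, and that the lookahead expects $X$ and $Y$ to share tomorrow's wind. The more $X$ holds, the more of that wind is left for $Y$. So $Y$ needs less of today's wind, and the difference goes to a third device $Z$. The state $(x,0,0)$ then becomes $(x,1-x,x)$.

If the plan were carried out, $X$ and $Y$ would reach fixed levels and only one copy of $x$ would survive. But with $\theta<1$, more wind arrives than was planned for. The plan is abandoned, and several copies survive. Later periods can add two copies to stretch the interval of states, or combine $x$ with $1-x$ to fold it.

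### 4.2 Folding and stretching modules

Fix $H\ge2$ and rational numbers $\beta,\theta_0\in(0,1)$. Choose rational prices with

$$
0<p_1<p_2<p_3<p_4<p_1\min\{1/\beta,\,3/2\}.
$$

All instances constructed from now on have three devices of capacity $2$ and efficiency $\beta$, exact forecasts of all data, and the constant parameterization. Every statement about them holds for every choice among optimal lookahead solutions.

Activity takes place only at the times $t_k=\lfloor kH/2\rfloor$, which we call *steps*. At other times the price is $p_1$ and all limits, wind and demand are zero. Since $t_{k+2}=t_k+H$, each step has exactly the next two steps in view, except at the end of the horizon. Put

$$
\bar\theta=\frac{1+\theta_0}{2},\qquad \bar E=\frac1{\theta_0(1-\theta_0)},\qquad e=\bar E(\theta-\theta_0).
$$

Note that $e\le1/2$ implies $\theta\le\bar\theta$. We use two kinds of surplus.

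- A *hidden* surplus $w\ge0$ has $E=w/(1-\bar\theta)$ and $D=\bar\theta E$. Its actual value is $w$, but earlier lookaheads see a nonpositive value when $\theta\le\bar\theta$.
- An *announced* surplus with parameters $(h,\nu)$ has $E=\bar E/h$ and $D=\theta_0\bar E/h+\nu-1$. Earlier lookaheads see $1+e/h-\nu$, while its actual value is $1/(\theta_0h)+1-\nu$.

We use either $(h,\nu)=(1,0)$, or $0<h\le1/3$ with $\nu\in\{0,1,2\}$. In both cases $D\ge0$ and the actual announced surplus exceeds $2$.

A *module* consists of four steps and assigns the roles $(X,Y,Z)$ to the devices. Limits are listed in this order. A **fold** has parameters $\alpha\in[0,1]$ and switches $\sigma_+,\sigma_-\in\{0,1\}$. With $\ell_X=\sigma_+(2-\alpha)$ and $\ell_Y=\sigma_-(1+\alpha)$, its data are:

| Step | Price | Discharge limits | Charge limits | Surplus |
|---|---|---|---|---|
| 0 | $p_1$ | $(2,0,0)$ | $(0,2,2)$ | hidden $1$ |
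| 1 | $p_2$ | $(0,0,2)$ | $(1,1,0)$ | announced |
| 2 | $p_4$ | $(1,1,0)$ | $(\ell_X,\ell_Y,2)$ | hidden $\ell_X+\ell_Y$ |
| 3 | $p_3$ | $(2,2,0)$ | $(0,0,0)$ | hidden $0$ |

A **stretch** has parameters $\lambda,c\in[0,1]$, and its data are:

| Step | Price | Discharge limits | Charge limits | Surplus |
|---|---|---|---|---|
| 0 | $p_1$ | $(2,0,0)$ | $(0,2,2)$ | hidden $2$ |
| 1 | $p_2$ | $(0,0,2)$ | $(1,1,0)$ | announced |
| 2 | $p_4$ | $(1,2,0)$ | $(2,c,2)$ | hidden $4-\lambda$ |
| 3 | $p_3$ | $(2,0,2)$ | $(0,0,0)$ | hidden $0$ |

The *receiver* is $Z$ in a fold and $Y$ in a stretch. It takes the role $X$ in the next module. Every chain of modules ends with a **drain**. This is a module with price $p_1$ and no wind or demand, whose only nonzero limit lets $X$ discharge $2$ at step 0.

A fold or stretch is *ordinary* if $(h,\nu)=(1,0)$, and its *offset* is then $s=e$. Otherwise it is a *probe*, and its offset is $s=\min\{1,(e/h-\nu)^+\}$. Probes will always be folds entered with empty devices. The *revenue* of a module is the negative of its cost divided by $\beta$.

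**Lemma 4.1.** *For every $\theta\ge0$, the following hold.*

*a) No optimal plan charges from the grid. That is, $\sum_i u_{t',i}\le\tilde w_{t'}^+$ in every period in view.*

*b) A device discharges as much as it can whenever the current price exceeds all later prices in view at which it may discharge.*

*c) Each module has revenue in $[0,11p_4]$, and all devices are empty after each drain.*

*Proof.* If a) fails, slightly reduce a positive charge in that period. Reduce the next positive discharge of the same device, if there is one, by the same amount. The plan remains feasible and saves at least $p_1-\beta p_4>0$ per unit.

If b) fails, slightly increase the current discharge and reduce the next positive discharge, if there is one. This is again a feasible improvement.

Actual surpluses are nonnegative, so a) implies that nothing is bought. The discharge limits of a module sum to at most $11$, which bounds its revenue. By b), the two devices other than the receiver are emptied at step 3, and the receiver is emptied by the drain that follows. ∎

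**Lemma 4.2.** *Suppose that a fold or stretch starts in state $(x,0,0)$, with $x,s\ge0$ and $x+s\le1$. Suppose also that either $\theta\le\bar\theta$ or the surplus at step 2 is zero. Then the module ends with an amount $y$ in the receiver and nothing in the other devices. For a fold,*

$$
y=\sigma_+(x-\alpha)^++\sigma_-(\alpha-x-s)^+,\qquad
\text{revenue}=p_2(x+s)+2p_4+p_3(1-s+\ell_X+\ell_Y-y). \tag{3}
$$

*For a stretch,*

$$
y=\min\{c,(2x+s-\lambda)^+\},\qquad
\text{revenue}=3p_4+4p_3-p_3(\lambda-2x-s)^+. \tag{4}
$$

*Proof.* By Lemma 4.1a, each lookahead maximizes revenue using only stored energy and the surplus that it sees. Let $m=1$ for a fold and $m=2$ for a stretch.

*Step 0.* Energy charged at step 2 cannot be sold within view. First suppose that the surplus seen for step 1 is at least $1$. Its usable part is then $1+s$, so at most $x+m+1+s$ can be sold. At most $1+m$ can be sold at price $p_4$, and the remainder fetches at most $p_2$. The planned revenue is therefore at most

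$$
p_4(1+m)+p_2(x+s).
$$

This bound is attained. Give $m-x-s$ to $Y$ and $x+s$ to $Z$ now. At step 1, sell the contents of $Z$, and give $1-x$ to $X$ and $x+s$ to $Y$. At step 2, sell the contents of $X$ and $Y$.

Consequently, every optimal plan sells all the available energy, with none sold at $p_1$ and exactly $x+s$ sold at $p_2$. Only $Z$ can sell at $p_2$, and this is its only sale in view. The next state is thus forced to be

$$
(x,\ m-x-s,\ x+s).
$$

The remaining case is a probe that sees a surplus below $1$, so that $x=s=0$ and $m=1$. All available energy can then be sold at $p_4$, by charging $Y$ now and $X$ at step 1. Hence $Z$ receives nothing, and the same formula holds.

*Step 1.* The actual surplus exceeds $2$, and no later surplus is seen. The devices therefore do not compete. Both $X$ and $Y$ can sell everything they store within view, so they charge as much as possible. In a fold, $Z$ has no later sale in view and sells now. In a stretch, it waits for $p_3>p_2$. The next state is

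$$
(1+x,\ 2-x-s,\ 0)\ \text{ for a fold},\qquad (1+x,\ 2,\ x+s)\ \text{ for a stretch}.
$$

*Step 2.* By Lemma 4.1b, $X$ sells $1$ and $Y$ sells $m$. This leaves $(x,1-x-s,0)$ in a fold and $(x,0,x+s)$ in a stretch. The hidden surplus $w$ is now available. Energy put into the receiver earns $p_1$ at the next module's step 0, whereas energy put into either other device earns $p_3$ at step 3. Those two devices can accept a total of

$$
A=\min\{\ell_X,2-x\}+\min\{\ell_Y,1+x+s\}\ \text{ in a fold},\qquad A=4-2x-s\ \text{ in a stretch}.
$$

They therefore take $\min\{w,A\}$ in total. The receiver takes $(w-A)^+$, up to its charge limit. This is the stated value of $y$.

*Step 3.* By Lemma 4.1b, the other two devices sell everything at $p_3$. The way they divided the surplus at step 2 thus affects neither the final state nor the revenue. Adding up the sales gives (3) and (4). ∎

We call $x$ and $y$ the input and output *signals* of the module.

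### 4.3 A periodic instance

A *cycle* consists of two ordinary modules. The first is a fold with $\alpha=1/2$, both switches equal to $1$, and roles $(X,Y,Z)=(1,2,3)$. The second is a stretch with $\lambda=0$, $c=1$, and roles $(3,1,2)$. A cycle lasts $4H$ periods and returns the signal to device 1.

**Theorem 4.1.** *Consider $N\ge1$ cycles followed by a drain, starting from $R_0=(x,0,0)$ with $x\in[0,1]$.*

*a) At $\theta=\theta_0$, we have $R_{4Hk}=(\Lambda^k(x),0,0)$ for $0\le k\le N$, where $\Lambda(x)=|2x-1|$.*

*b) At $\theta=1$, we have $R_1=(0,0,1)$ for every $x$.*

*c) For $x=1/3$, the right derivative of the total cost at $\theta_0$ is*

$$
-\beta\bar E\left[\frac{3p_1-p_2-p_3}{9}\big((-2)^N-1\big)+\frac{2p_2-p_3}{3}\,N\right].
$$

*Proof.* At $\theta_0$ the offsets vanish. By Lemma 4.2, the fold sends $x$ to $|x-1/2|$ and the stretch doubles the result. This proves a).

At $\theta=1$, the first lookahead sees a surplus above $2$ at step 1. Its sales at steps 0, 1 and 2 are at most $x$, $1$ and $2$, respectively. All three bounds are attained by selling $x$ now, giving the current surplus to $Z$, and charging $X$ and $Y$ at step 1. Every optimal plan must attain them, which proves b).

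For c), take $e\ge0$ small enough that the signals $x_k$ after $k\le N$ cycles all stay near $1/3$. Lemma 4.2 gives $x_{k+1}=1-2x_k-e$, and hence

$$
x_k=\tfrac13+\tfrac e3\big((-2)^k-1\big).
$$

Up to a constant, the total revenue is

$$
\sum_{k=0}^{N-1}\big[(p_2+p_3)x_k+p_2e\big]+p_1x_N .
$$

Differentiate in $e$ and multiply by $-\beta\bar E$. ∎

The substitution $x\mapsto1-x$ turns $\Lambda$ into the full tent map, which has topological entropy $\log2$. Since $3p_1>p_2+p_3$, part c) gives a Lipschitz constant of order at least $2^{T/(4H)}$, with data bounded independently of $T$. Further devices can be added with zero limits. Together with Theorem 3.1, this shows that the worst-case constant is $2^{\Theta(T)}$ for every fixed $n\ge3$ and $H\ge2$.

## 5. Tuning the Parameter of the CFA Model

A large Lipschitz constant weakens a convergence bound, but it does not show that tuning is hard. We now consider arbitrary tuning methods. In this section $n$, $H$ and the bounds on all data are fixed while $T$ grows. The *excess cost* of $\theta$ is $F(\theta)-\inf_\Theta F$.

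### 5.1 Grid search

**Corollary 5.1.** *Let $0<\varepsilon\le1/2$. Expected excess cost at most $\varepsilon T$ can be achieved from*

$$
M=O\big(d\,\varepsilon^{-2}\log(T/\varepsilon)\big)\ \text{ if } n\le2,\qquad
M=O\big(d\,\varepsilon^{-2}(T+\log(1/\varepsilon))\big)\ \text{ if } n\ge3
$$

*independent sample paths. For $n\le2$ and $d=1$, it suffices to solve a number of lookahead problems that is polynomial in $T$ and $1/\varepsilon$.*

*Proof.* Take a grid $\mathcal G$ of $O((1+L/(\varepsilon T))^d)$ points that covers $\Theta$ within distance $\varepsilon T/(2L)$, and minimize the sample average over it. By Theorem 3.1, restricting to the grid loses at most $\varepsilon T/2$. Since $|\bar F|=O(T)$, Hoeffding's inequality bounds the expected maximum estimation error on the grid by $O(T\sqrt{\log(2|\mathcal G|)/M})$. Substituting the values of $L$ completes the proof. ∎

### 5.2 Programming the response surface

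We now make the closed loop extract $N$ bits from the scalar $\theta$ and test them. Reading digits with an expanding piecewise affine map is a familiar device (Moore (1990)), and the modules allow a storage policy to carry it out.

A *conjunction* $Q$ prescribes the values of some of the $N$ bits. For $b\in\{0,1\}^N$, let $V_Q(b)=1$ if $b$ violates $Q$, and $V_Q(b)=0$ otherwise. Put $\delta=1/240$.

**Proposition 5.1.** *For each $N\ge1$ there are numbers $U=\Theta(N)$ and $B$, a map $a:\Theta\to\{0,1\}^N$, and closed intervals $J_b\subset\Theta$ with disjoint interiors and interior points $\theta_b$, indexed by $b\in\{0,1\}^N$, with the following property. For every conjunction $Q$ there is a block of $\Theta(N)$ periods that starts and ends with empty devices and has cost $B+Ug_Q(\theta)$, where*

*a) $g_Q(\theta)\ge V_Q(a(\theta))-2\delta$ for all $\theta\in\Theta$;*

*b) $g_Q(\theta_b)\le V_Q(b)$ for all $b$;*

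*c) $g_Q$ is continuous on each $J_b$ and is at least $1-2\delta$ at its endpoints.*

*The length of the block does not depend on $Q$, and its data belong to a finite set independent of $N$ and $Q$. The block, and $a(\theta)$ for rational $\theta$, can be computed in polynomial time.*

*Proof.* All probes will use $h=\delta/24$. Let $I$ be the interval of $\theta$ on which $0\le e\le3h$, and let $I'$ be its middle third, on which $h\le e\le2h$. Until the last part of the proof we take $\theta\in I$, so that $0\le e\le\delta/8<1/16$. All signals entering ordinary modules will lie in $[0,3/4]$, so Lemma 4.2 applies.

*Rounds.* All stretches are ordinary, with $\lambda=1/8$ and $c=3/4$. They implement

$$
S(y)=\min\{3/4,\ (2y+e-1/8)^+\}.
$$

This map fixes $0$ and $3/4$, and $S(S(y))=3/4$ for $y\ge5/16$. A *round* is an ordinary fold with $\alpha=3/8$ followed by two stretches. Let $G_\theta$ be its map when both switches are on. By (3),

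$$
G_\theta(0)=G_\theta(3/4)=3/4,\qquad G_\theta(3/8)=0. \tag{5}
$$

With only $\sigma_+$ on, a round returns $G_\theta(x)$ if $x>3/8$, and $0$ otherwise. With only $\sigma_-$ on, it returns $G_\theta(x)$ if $x\le3/8$, and $0$ otherwise. In particular, every round maps $\{0,3/4\}$ into itself.

*The code.* The block begins with a probe having $\nu=1$, $\alpha=3/4$ and only $\sigma_-$ on. Its output $x_0(\theta)=(3/4-s)^+$ takes the values $3/4$ and $0$ at the endpoints of $I'$. For $1\le j\le N$, define

$$
x_j(\theta)=G_\theta(x_{j-1}(\theta)),\qquad a_j(\theta)=\mathbf 1\{x_{j-1}(\theta)>3/8\}.
$$

Each $x_j$ is continuous. The maps involved are piecewise affine with integer slopes, so $a(\theta)$ is computable in polynomial time.

Given $b$, we construct $J_b$ by shrinking $I'$ a total of $N$ times. Suppose that $x_{j-1}$ takes the values $0$ and $3/4$ at the endpoints of the current interval. Keep the endpoint at which $x_{j-1}=3b_j/4$. Take as the other endpoint the nearest point of the interval at which $x_{j-1}=3/8$. Then $a_j=b_j$ in the interior of the new interval, and by (5), $x_j$ takes the values $3/4$ and $0$ at its endpoints.

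After $N$ steps, $a(\theta)=b$ throughout the interior of $J_b$, so these interiors are disjoint. By continuity, there is an interior point $\theta_b$ with $x_N(\theta_b)=3/8$.

*The test.* After the probe, place $N$ rounds. In round $j$, turn on only $\sigma_+$ if $Q$ prescribes bit $j$ to be $1$, only $\sigma_-$ if it prescribes $0$, and both otherwise. If $a(\theta)$ satisfies $Q$, the resulting signal is $x_N(\theta)$. Otherwise the signal becomes $0$ at the first violated bit and then remains in $\{0,3/4\}$.

Append a round with both switches on, followed by a round with only $\sigma_-$ on. Together they send $3/8$ to $3/4$, and both $0$ and $3/4$ to $0$. The signal is now $0$ if $a(\theta)$ violates $Q$ or if $\theta$ is an endpoint of some $J_b$. It is $3/4$ at $\theta_b$ if $b$ satisfies $Q$.

*The cost.* Append $K$ stretches and a drain, and call everything so far the *core*. Put $U=\beta p_3K/8$. If $y_1,\dots,y_K$ are the inputs of these stretches, then by (4) they cost

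$$
-K\beta(3p_4+4p_3)+U\psi(\theta),\qquad \psi(\theta)=\frac1K\sum_{k=1}^K(1-16y_k-8e)^+\in[0,1].
$$

If $y_1=3/4$, then $\psi=0$. If $y_1=0$, then $\psi=1-8e\ge1-\delta$. The core has $3N+8$ other modules. By Lemma 4.1c, we can take $K$ to be a fixed multiple of $N$ so that their total cost lies in $[-\delta U,0]$. After subtracting the constant and dividing by $U$, the cost of the core satisfies a) on $I$, as well as b) and c).

*Values outside $I$.* Set $a(\theta)=0$ outside $I$. We penalize these values with two kinds of barrier, each consisting of a probe with $\alpha=1$ followed by a drain.

A *lower barrier* has $\nu=0$ and only $\sigma_-$ on. For $\theta\le\bar\theta$, its revenue is a constant plus $(p_2-p_1)s$. Relative to its cost on $I'$, its extra cost is nonnegative on $I$ and equals $\beta(p_2-p_1)$ to the left of $I$.

An *upper barrier* has $\nu=2$ and both switches off. Its surplus at step 2 is zero, so Lemma 4.2 applies for every $\theta$. Its revenue is a constant minus $(p_3-p_2)s$. Relative to its cost on $I'$, its extra cost is always nonnegative and equals $\beta(p_3-p_2)$ to the right of $I$.

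Append $K_1$ lower barriers and $K_2$ upper barriers. By Lemma 4.1c, each starts with empty devices for every $\theta$. Let $B$ be their total cost on $I'$ plus the constant $-K\beta(3p_4+4p_3)$. The properties already proved on $I$ are preserved.

For every $\theta$, the cost of the core is $O(N)$ in absolute value. Hence a sufficiently large $K_1=O(N)$ ensures $g_Q\ge1$ to the left of $I$. The cost of the core and lower barriers together is also $O(N)$ in absolute value. Hence a sufficiently large $K_2=O(N)$ ensures $g_Q\ge1$ to the right of $I$. This proves a) on all of $\Theta$. ∎

### 5.3 Lower bounds for a single parameter

**Theorem 5.1.** *Fix $H\ge2$ and a rational $\beta\in(0,1)$. There is an $\varepsilon_0>0$ such that the following hold for three devices of capacity $2$ and efficiency $\beta$, exact forecasts, a scalar multiplier, and data from a fixed finite set.*

*a) For all large $T$, there is a deterministic instance with at least $2^{\varepsilon_0T}$ intervals having disjoint interiors, each containing a local minimizer of $F$ whose cost is at least $\varepsilon_0T$ below the cost at both endpoints.*

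*b) Given a deterministic instance, it is NP-hard to find a multiplier with excess cost at most $\varepsilon_0T$.*

*c) For all large $T$, every method that chooses $\theta$ from at most $\varepsilon_0T$ independent sample paths has expected excess cost at least $\varepsilon_0T$ for some distribution of paths. This holds for randomized methods with unlimited computation.*

*Proof.* In a) and c), we take the largest $N$ whose block fits in the horizon and pad with idle periods. Then $N$ and $U$ are both $\Theta(T)$.

a) Use the block of the empty conjunction. On each of the $2^N$ intervals $J_b$, Proposition 5.1 gives an interior minimum at least $(1-2\delta)U$ below both endpoint values.

b) Håstad (2001) proves that it is NP-hard to approximate the maximum cut of a graph within any constant factor greater than $16/17$. Take a graph with $N$ vertices, $q$ edges and maximum cut value $q^*\ge q/2$. For each edge $\{i,j\}$, form the two conjunctions $(b_i,b_j)=(1,0)$ and $(b_i,b_j)=(0,1)$. Concatenate the $2q$ blocks, and let $g$ be the sum of their functions $g_Q$. A vector $b$ violates exactly $2q-\operatorname{cut}(b)$ of these conjunctions. Therefore

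$$
g(\theta)\ge2q-\operatorname{cut}(a(\theta))-4q\delta,\qquad \inf_\Theta g\le2q-q^*.
$$

If $\theta$ has excess cost at most $2q\delta U$, it follows that

$$
\operatorname{cut}(a(\theta))\ge q^*-6q\delta\ge(1-12\delta)\,q^*=\tfrac{19}{20}\,q^*.
$$

This cut can be computed from $\theta$ in polynomial time, and $19/20>16/17$. Since $T=\Theta(qN)$ and $U=\Theta(N)$, the tolerance $2q\delta U$ is at least a fixed positive multiple of $T$.

c) For $b\in\{0,1\}^N$, define a distribution of paths as follows. Choose $j$ uniformly from $\{1,\dots,N\}$, and use the block of the conjunction "bit $j$ equals $b_j$". By Proposition 5.1, $F(\theta_b)\le B$, while for every $\theta$,

$$
F(\theta)\ge B+U\Big(\frac1N\,\#\{j:a_j(\theta)\ne b_j\}-2\delta\Big).
$$

Now choose $b$ uniformly at random, and give the method at most $N/2$ paths. At least half of the indices are not sampled. Conditional on the samples, their bits are uniform and independent of the method's output $\hat\theta$. Thus $a(\hat\theta)$ disagrees with $b$ on at least a quarter of the indices in expectation. The expected excess cost is at least $(1/4-2\delta)U$ on average over $b$, and hence for some $b$.

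Taking $\varepsilon_0$ small enough for all three parts completes the proof. ∎

For small fixed accuracy, part c) matches Corollary 5.1 in its dependence on $T$. It also contrasts with Xie et al. (2024), who learn $T$ base-stock levels for one item from a number of paths independent of $T$. Here a single parameter requires a number proportional to $T$.

## 6. Conclusion

The stability of a storage lookahead passes to its closed loop for one or two devices, and can fail for three. Below this threshold, the Lipschitz assumption used to analyze CFA tuning holds with a polynomial constant. From three devices on, scaling down an exact forecast can create chaos, and tuning even one multiplier is computationally and statistically hard.

These are worst-case results, and the constant $\varepsilon_0$ is small. They do not say how often chaos arises with practical data. Two questions remain open. Our constructions vary the power limits over time, and we do not know whether constant limits suffice. Our bound for two devices uses the fact that discharged energy is always worth the grid price, which lets efficiency losses be moved into the costs. Unequal buying and selling prices lead to flows with gains, where the threshold may be different.
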